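# Rank-incremental optimization on the elliptope can need linear rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Journée, Bach, Absil and Sepulchre solves a semidefinite program through factorizations $X=YY^T$ of increasing rank, each initialized from the previous one. We bound the rank it can reach on the max-cut relaxation with $n$ vertices, signed real weights and exact arithmetic. We construct instances with a unique rank-one solution on which, from a prescribed point of rank $O(\log n)$, a suitable continuous descent ends at a nonoptimal local minimizer at every rank up to $n/3-O(\log^3 n)$. On a second family, gradient and trust-region schemes with short steps and randomized saddle escape do the same up to rank $n/8$, from a prescribed point of rank three and with probability arbitrarily close to one. Conversely, every strictly decreasing run with at least two rank increments stops before rank $17n/35+2$, although nonoptimal local minimizers exist up to rank $n/2$.

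## 1 Introduction

Semidefinite relaxations of combinatorial problems often have solutions of small rank. Since this rank is not known beforehand, low-rank solvers start with a thin factor and widen it until optimality can be certified. Their memory requirement depends on the width at which this happens.

This paper considers the max-cut relaxation
$$\min_{X}\ \mathrm{Tr}(AX)\quad\text{s.t.}\quad \mathrm{diag}(X)=\mathbf 1,\ X\succeq0, \tag{1}$$
where $A$ is any real symmetric $n\times n$ matrix, together with its factorization [6],
$$\min_{Y\in\mathbb R^{n\times p}}\ f(Y)=\mathrm{Tr}(Y^TAY)\quad\text{s.t.}\quad \mathrm{diag}(YY^T)=\mathbf 1. \tag{2}$$
Algorithm 1 of [8], now called the Riemannian staircase [4], computes a local minimizer of (2). If that point does not solve (1), the algorithm appends a zero column, moves along a lowest eigenvector of the dual matrix, and resumes the descent. The cost therefore decreases strictly from one rank to the next. Termination by $p=n$ is proved in [8], and termination at the rank of the solution is reported in experiments.

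Later work has described the landscape at a fixed rank. Boumal, Voroninski and Bandeira [5] showed that second-order critical points are optimal for every $A$ if $p>n/2$, and for almost every $A$ if $p(p+1)/2>n$. Waldspurger and Waters [13] found the exact generic threshold, $p(p+3)/2>n$. Generic bounds of this kind also underlie recent guarantees for rank-adaptive solvers [10]. The work closest to ours is that of O'Carroll, Srinivas and Vijayaraghavan [12], who built nonoptimal local minimizers at $p=n/2$ from pairs of antipodal rows.

Their antipodal configurations all have the same cost, so a strictly decreasing run stops at no more than one of them. They do not exclude that the staircase, started at low rank, always ends near $\sqrt{2n}$. A lower bound in the spirit of Klee and Minty [9] requires one matrix with a long chain of local minimizers, of increasing rank and decreasing cost, each accessible from the previous one.

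We construct two such chains, on instances whose solution is unique, has rank one and is strictly complementary.

- The first starts at rank $O(\log n)$ and reaches $n/3-O(\log^3n)$ along a continuous descent path that we choose (Theorem 9).
- The second starts at rank three and reaches $n/8$. With probability arbitrarily close to one, it is followed by gradient and trust-region schemes that take short steps and leave saddle points along a random direction of most negative curvature (Theorem 11).

We also show that strict decrease improves the bound $n/2$ to $17n/35+2$ for runs with at least two increments (Corollary 4).

All results assume exact arithmetic and a zero stopping tolerance. The lower bounds use prescribed initial points and signed weights, for which we claim no bit-size bound. By [5], the instances are necessarily nongeneric.

Section 3 derives the upper bound from the optimality conditions. Section 4 develops the perturbation tools shared by the two constructions, which occupy Sections 5 and 6.

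## 2 Notations

The feasible set of (2) is a product of spheres, denoted $\mathcal M_p$. The retraction $\mathcal R$ normalizes each row. For $Y\in\mathcal M_p$, put
$$\lambda=\mathrm{diag}(AYY^T),\qquad S_Y=A-\mathrm{Diag}(\lambda).$$
We call $Y$ *optimal* if $YY^T$ solves (1).

The entrywise product of two vectors is $x\circ y$. For subspaces, $U\circ V$ is the span of all such products, and $U|_T$ is the image of $U$ under restriction to the coordinates in $T$. A quadratic form applied to a matrix is summed over the columns.

## 3 Optimality conditions

### 3.1 Second-order critical points

The gradient of $f$ on $\mathcal M_p$ is $2S_YY$. The Hessian maps a tangent vector $Z$ to the tangent projection of $2S_YZ$. A point is *critical* if $S_YY=0$. It is *second-order critical* if, in addition, $\mathrm{Tr}(Z^TS_YZ)\ge0$ whenever $\mathrm{diag}(ZY^T)=0$. At a critical point,
$$f(Y')-f(Y)=\mathrm{Tr}(Y'^TS_YY') \tag{3}$$
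for every feasible $Y'$ of any width. Thus $S_Y$ has a negative eigenvalue if $Y$ is not optimal.

In the next two lemmas, $Y\in\mathcal M_p$ is a nonoptimal second-order critical point, $U=\mathrm{range}\,Y$, $N=\ker S_Y\supseteq U$ and $H=N\circ U$. The first is a variant of the dimension count of [5].

**Lemma 1.** *Suppose that $S_Y$ is negative definite on a subspace with basis $v_1,\dots,v_k$. Then $(w_1,\dots,w_k)\mapsto\sum_iv_i\circ(Yw_i)$ is injective from $(\mathbb R^p)^k$ to $\mathbb R^n/H$. In particular, $\mathrm{rank}\,Y=p$ and $n\ge(k+1)p$.*

*Proof.* The elements of $H$ are the vectors $\mathrm{diag}(ZY^T)$, where $Z$ has its columns in $N$. A nonzero element of the kernel would therefore give a tangent vector $\sum_iv_iw_i^T-Z$ of negative curvature. Finally, $U$ contains a vector without zero entries, so $\dim H\ge p$. ∎

We use the following analogue of Kneser's theorem [11]. For nonzero subspaces $U_1,U_2$ of $\mathbb R^T$,
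$$\dim(U_1\circ U_2)\ge\dim U_1+\dim U_2-\dim\mathrm{St}(U_1\circ U_2), \tag{4}$$
where $\mathrm{St}(H)=\{x:x\circ H\subseteq H\}$.

**Lemma 2.** *Let $v^TS_Yv<0$. There are at least $5p-2n$ disjoint pairs $\{i,j\}$, each with a sign, such that $x_i=\pm x_j$ holds for all $x\in N$ and fails for $v$.*

*Proof.* The algebra $\mathrm{St}(H)$ is spanned by the indicators of the blocks $T$ of a partition. We have $H=\bigoplus_TH|_T$, and $H|_T=N|_T\circ U|_T$ has a one-dimensional stabilizer.

Let $r_T$ be the rank of the map $u\mapsto(v\circ u)|_T$ from $U$ to $\mathbb R^T/H|_T$. Lemma 1 gives $\sum_Tr_T\ge p$. Since $r_T\le\dim U|_T\le\dim N|_T$, inequality (4) gives
$$|T|\ge r_T+\dim N|_T+\dim U|_T-1\ge3r_T-1.$$
Hence $|T|\ge\frac52r_T$, unless $|T|=2$ and $r_T=\dim N|_T=1$. In that case the two unit rows of $Y$ are parallel, so $N|_T$ is spanned by $(1,\pm1)$. Moreover $v|_T\notin N|_T$, because $r_T=1$. If there are $t$ such blocks, summing over $T$ yields $n\ge\frac52p-\frac t2$. ∎

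**Theorem 3.** *If $Y_1\in\mathcal M_{p_1}$ and $Y_2\in\mathcal M_{p_2}$ are nonoptimal second-order critical points with different costs, then*
$$p_1+p_2\le\frac{34n+4}{35}.$$

*Proof.* Write $S_k=S_{Y_k}$ and $N_k=\ker S_k$. Lemma 1 gives $p_k\le n/2$, so we may assume that both $p_k$ exceed $n/3$. By the same lemma, each $S_k$ then has exactly one negative eigenvalue.

Assume $f(Y_2)<f(Y_1)$. By (3), some column $v$ of $Y_2$ satisfies $v^TS_1v<0$. Apply Lemma 2 to $Y_1$ with this $v$, and to $Y_2$ with any negative direction. We obtain $t_k\ge5p_k-2n$ pairs for $Y_k$. A pair that occurs for both points has opposite signs, since $v\in N_2$.

Call these pairs and the remaining singletons the *classes* of $Y_k$. The vectors obeying the pair relations form a space $E_k\supseteq N_k$, with one basis vector of entries $\pm1$ per class. Let $G$ be the bipartite multigraph on the $2n-t_1-t_2$ classes in which each index $i$ is an edge joining its two classes. All degrees are at most two.

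Let $R$ be the support of the diagonal matrix $\Lambda=S_1-S_2$. Let $G_R$ be the subgraph formed by the edges in $R$, and let $e$ be its number of nodes. The kernel of the restriction $N_k\to N_k|_R$ is $N_1\cap N_2$. If $c_k$ is the codimension of $N_k|_R$ in $E_k|_R$, then
$$p_1+p_2\le2\dim(N_1\cap N_2)+e-c_1-c_2. \tag{5}$$

We bound $c_1+c_2$ in two ways. First, the bilinear form $\Lambda$ vanishes on $N_1\times N_2$, so its rank $\rho$ on $E_1\times E_2$ is at most $c_1+c_2$. A component of $G_R$ with $\nu$ nodes contributes $\lfloor\nu/2\rfloor$ to $\rho$ if it is a path, and at least $\nu/2-1$ if it is a cycle.

Second, call a node of $G_R$ *bad* if the sum of $\Lambda_{ii}$ over it is nonnegative for a class of $Y_1$, or nonpositive for a class of $Y_2$. On $N_1$ we have $x^T\Lambda x=-x^TS_2x$. A subspace on which $S_2$ is nonpositive has dimension at most one modulo $N_2$. The span of the bad classes of $Y_1$ therefore meets $N_1|_R$ in dimension at most one, and there are at most $c_1+1$ of them. Likewise $Y_2$ has at most $c_2+1$ bad classes. Every cycle contains a bad node, because its two sides have the same total sum. So the number $q$ of cycles of $G_R$ is at most $c_1+c_2+2$.

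Combining the two bounds component by component gives
$$c_1+c_2\ge\tfrac35\rho+\tfrac25(q-2)\ge\tfrac15e-\tfrac45.$$

A vector of $N_1\cap N_2$ is determined by one entry in each component of $G$. It vanishes on components that meet $R$ and on double edges. Each remaining component contributes at most 2 to (5). This is at most $\frac45$ of its number of nodes, except for a single edge, where the excess is $\frac25$. There are at most $n-t_1-t_2$ single edges. Thus
$$p_1+p_2\le\tfrac45(2n-t_1-t_2)+\tfrac25(n-t_1-t_2)+\tfrac45.$$
Substituting $t_1+t_2\ge5(p_1+p_2)-4n$ proves the claim. ∎

### 3.2 Runs of the algorithm

A *run* is a sequence of second-order critical points $Y_p\in\mathcal M_p$, $p=p_0,\dots,h$, with strictly decreasing costs. It is *continuous* if each $[Y_p\,|\,0]$ is joined to $Y_{p+1}$ by a continuous path of nonincreasing cost in $\mathcal M_{p+1}$. This path must begin along $t\mapsto\mathcal R([Y_p\,|\,tv])$, where $v$ is a lowest eigenvector of $S_{Y_p}$.

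**Corollary 4.** *For every $A$, a run with $h\ge p_0+2$ satisfies $h<17n/35+2$.*

*Proof.* Apply Theorem 3 to $Y_{h-2}$ and $Y_{h-1}$. ∎

## 4 Manifolds of symmetric configurations

Both constructions enforce linear relations among the rows by a stiff penalty and add a weak objective. The idea is related to prestress stability in rigidity theory [7].

### 4.1 The cost matrix

We prescribe the rows as linear expressions in vector variables. We write this as $Y=MW$, where the rows of $W$ are the variables and $M$ is injective. A feasible matrix of this form is called *flat*. Flatness is a system of linear equations in the Gram matrix $WW^T$.

Let $V=\mathrm{range}\,M$, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Given a positive semidefinite form $D$ in the variables, let $B$ represent $D$ on $V$ and vanish on $V^\perp$. Given a sign vector $s\in V$ with $Bs=0$, set
$$A=\Pi+\delta B+\delta^2(I-ss^T/n),\qquad\delta>0. \tag{6}$$
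This matrix is positive semidefinite with kernel $\mathbb Rs$. Hence $ss^T$ is the unique solution of (1), and it is strictly complementary.

The variables are either *axial* or *transverse*, and $D$ involves only axial ones. The rows come in groups. Within a group, each row is a common linear form in the axial variables plus terms $\pm c\,w$, where $w$ is transverse and $c$ depends only on $w$ and the group. The sign patterns have zero mean and are mutually orthogonal on each group.

We also allow one *frame*, namely transverse variables $u_1,\dots,u_r$ constrained by $\sum_ju_j=0$. It occurs in groups of $r$ rows, whose $j$th row has the single transverse term $c\,u_j$.

Let $\mathcal K$ be the space of vectors that are constant on each group. For a transverse $w$, let $\mathcal K_w$ be $\mathcal K$ multiplied entrywise by the sign pattern of $w$, extended by zero. For the frame, take the vectors supported on its groups with zero sum on each. We call these mutually orthogonal spaces *sectors*. The space $V$ splits along them, and $s$ will lie in one of them. Each sector is therefore invariant under $A$, and under $\mathrm{Diag}(\lambda)$ for $\lambda\in\mathcal K$.

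Fix a line or a plane $P\subseteq\mathbb R^p$, and declare some transverse variables *present*. Give each of them a unit direction orthogonal to $P$. Variables occurring in the same row receive orthogonal directions, and the directions of the frame must sum to zero.

Separately in each group, replace the axial form by an arbitrary vector of $P$, each present variable by its direction, each absent variable by zero, and each coefficient $c$ by an arbitrary real *amplitude*. The feasible matrices so obtained form a product of spheres $\mathcal N$, one sphere per group. We call $\mathcal N$ a *standard manifold*.

**Lemma 5.** *On $\mathcal N$ we have $\lambda\in\mathcal K$, and neither $f$ nor $\lambda$ depends on the chosen directions. The gradient of $f$ is tangent to $\mathcal N$, the Hessian preserves the tangent spaces of $\mathcal N$, and retracted tangent steps stay in $\mathcal N$.*

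*Proof.* Multiplication by $A$ acts linearly on the axial vectors and on the amplitudes of each transverse variable, and leaves the directions unchanged. The same holds for scaling the rows by a vector of $\mathcal K$. Rowwise inner products of two matrices of this form are constant on groups. The claims follow from the formulas for the gradient, the Hessian and $\mathcal R$. ∎

In particular, critical points of $f$ on $\mathcal N$ are critical for (2).

### 4.2 Perturbation of critical points

Let $\mathcal F$ be the set of flat points of $\mathcal N$. A point of $\mathcal F$ is *regular* if the equations defining $\mathcal F$, after removal of linearly redundant ones, have independent gradients there. When $P$ is a plane, we work modulo its rotations.

**Lemma 6.** *Near a regular point there are coordinates $(\nu,\theta)$ on $\mathcal N$, independent of $\delta$, in which $\mathcal F=\{\nu=0\}$ and*
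$$f=|\nu|^2+\delta D_\delta(\nu,\theta). \tag{7}$$
*Here $D_\delta$ is smooth in $(\delta,\nu,\theta)$ and $D_0(0,\cdot)=D|_{\mathcal F}$.*

*For small $\delta$, a fixed neighborhood of a regular nondegenerate critical point $Y_0$ of $D|_{\mathcal F}$ contains exactly one critical point $Y_\delta$ of $f$. This point depends smoothly on $\delta$ and tends to $Y_0$. Conversely, if critical points of $f$ converge to a regular point as $\delta\to0$, that point is critical for $D|_{\mathcal F}$.*

*Proof.* At a flat point, the kernel of the Hessian of $\mathrm{Tr}(Y^T\Pi Y)$ on $\mathcal N$ consists of the solutions of the linearized equations. At a regular point this is the tangent space of $\mathcal F$, so the Morse–Bott lemma gives (7). The critical point equations are $2\nu+\delta\,\partial_\nu D_\delta=0$ and $\partial_\theta D_\delta=0$. The remaining claims follow from the implicit function theorem at $\delta=0$ and from continuity. ∎

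Write $Y_0=MW$. The multipliers at $Y_\delta$ have the form $\delta\lambda'+O(\delta^2)$. Let $Q$ be the restriction of $B-\mathrm{Diag}(\lambda')$ to $V$, viewed as a form in the variables. It has no cross terms between sectors. Letting $\delta\to0$ in $\delta^{-1}M^TS_{Y_\delta}Y_\delta=0$ shows that the columns of $W$ lie in $\ker Q$. Consequently,
$$Q(W')=D(W')-D(W)\quad\text{for every flat }MW'\text{ of any width.} \tag{8}$$
By first-order eigenvalue perturbation, the eigenvalues of $S_{Y_\delta}/\delta$ in each sector either converge to those of $Q$ in that sector or tend to $+\infty$. On the orthogonal complement of the sectors they tend to $+\infty$.

### 4.3 A test for local minimality

Our local minimizers are not isolated, even modulo rotations, so the usual Hessian test does not apply.

Let $P$ be a line. Let $N_\delta$ be spanned by the axial vector of $Y_\delta$ in $\mathcal K$ and by its signed amplitude vector in each present sector. For the frame, include the products of its amplitudes with all zero-sum vectors of $\mathbb R^r$. Sector invariance gives
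$$\mathrm{range}\,Y_\delta\subseteq N_\delta\subseteq\ker S_{Y_\delta}.$$
We assume that the axial vector and the present amplitude vectors are nonzero at $\delta=0$. Then $N_\delta\to N_0\subseteq V$, and we identify $N_0$ with a space of variables.

**Lemma 7.** *Let $J$ be a linear map on $\mathbb R^n$ with $\dim J(N_\delta\circ N_\delta)\le\dim J(N_0\circ N_0)$ for small $\delta$. Suppose that $Y_\delta$ is not a local minimizer of (2) along a sequence $\delta\to0$. The directions may vary along this sequence, provided they converge to those of $W$.*

*Then there are a matrix $\dot W$, whose columns are not all in $N_0$, and a symmetric matrix $\Gamma$ with range in $N_0$, such that*
$$Q(\dot W)\le0,\qquad J\,\mathrm{diag}(M\dot\Gamma M^T)=0,\qquad\text{where }\dot\Gamma=W\dot W^T+\dot WW^T-\Gamma.$$

*Proof.* Fix $\delta$ and take feasible points $Y'\to Y_\delta$ of smaller cost. Write $Y'=Y''+E'$, with the columns of $Y''$ in $N_\delta$ and those of $E'$ in $N_\delta^\perp$. By (3), $\mathrm{Tr}(E'^TS_{Y_\delta}E')<0$. Since $\mathbf 1\in N_\delta\circ N_\delta$, feasibility gives
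$$2\,\mathrm{diag}(Y''E'^T)+\mathrm{diag}(E'E'^T)\in N_\delta\circ N_\delta.$$
Divide by $\|E'\|$ and pass to a limit. This yields a unit matrix $E_\delta$, with columns in $N_\delta^\perp$, such that $\mathrm{Tr}(E_\delta^TS_{Y_\delta}E_\delta)\le0$ and $\mathrm{diag}(Y_\delta E_\delta^T)\in N_\delta\circ N_\delta$.

Let $E$ be a limit point of $E_\delta$. The inequality gives $\Pi E=0$, so $E=M\dot W$. Dropping the nonnegative $\Pi$ term and dividing by $\delta$ gives $Q(\dot W)\le0$. By the dimension hypothesis, $J(N_\delta\circ N_\delta)$ converges to $J(N_0\circ N_0)$, which provides $\Gamma$. ∎

We regard $\dot\Gamma$ as a bilinear function of linear forms in the variables. If a form $\ell$ vanishes on $N_0$, then for every form $\ell'$,
$$\dot\Gamma(\ell,\ell)=0,\qquad\dot\Gamma(\ell,\ell')=\ell(\dot W)\cdot\ell'(W). \tag{9}$$

## 5 Continuous descent: a run up to rank $n/3-o(n)$

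The first instance has two vectors $a,b$ and a frame orthogonal to both. When the frame spans a hyperplane, $a$ and $b$ must be collinear, so their Gram matrix is confined to a conic. A polygon cuts this conic into many arcs, and descent stops at the end of each arc.

A new column lets the Gram matrix cross to the next arc. The frame then occupies the new dimension, and the situation repeats. The same frame serves at every rank and costs three rows per dimension. The polygon costs only polylogarithmically many rows.

### 5.1 The instance

We describe the polygon by repeated folding, in the manner of [3]. Let $m\ge1$, $h=2^{-m}$ and $\tau(x)=\min(2x,2-2x)$. On $[0,1]$, the function
$$x-\sum_{i=1}^m4^{-i}\tau^i(x),$$
where $\tau^i$ is the $i$th iterate, is the piecewise linear interpolant of $x^2$ at the multiples of $h$ [14].

For $(\beta,\gamma,g_1,\dots,g_m)\in\mathbb R^{m+2}$, put $\alpha=1-4\beta-3\gamma$ and $g_0=\beta$. Define the affine functions
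$$L_0=\alpha-\beta+\sum_{i=1}^m4^{-i}g_i+\tfrac3{16}h^2\gamma,\qquad L_1=\beta,\qquad L_2=\gamma-\beta,$$
$$L_{2i+1}=2g_{i-1}-g_i,\qquad L_{2i+2}=2\gamma-2g_{i-1}-g_i\qquad(1\le i\le m).$$
The map $L$ is injective and $L(0)=(1,0,\dots,0)$. The set $\{L\ge0\}$ is bounded: we have $0\le\beta\le\gamma$ and $g_i\le\gamma$, and $L_0\ge0$ then bounds $\gamma$ above and each $g_i$ below.

By the theorem of the alternative, a strictly positive vector is orthogonal to the direction space of the image of $L$. The orthogonal complement of that space thus has a basis of positive vectors. Hence the image of $L$ is defined by $m+1$ equations
$$\sum_ic_i^lL_i=1,\qquad\text{with }c_i^l>0\text{ and }c_0^l=1.$$

Let $\mathcal E$ be a list of $O(m^2)$ vectors in $\{\pm1\}^{2m+2}$ whose coordinates are unbiased and four-wise independent [2]. Take axial variables $a,b,w_0$, transverse variables $w_1,\dots,w_{2m+2}$, and a frame with $r\ge2m+3$. The groups of rows are
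$$a+u_j,\qquad a-u_j,\qquad a+\tfrac32b+\tfrac12u_j\qquad(1\le j\le r), \tag{10}$$
$$a\pm\sqrt7\,w_1\pm\sqrt3\,w_2,\qquad a+b\pm2w_1\pm\sqrt2\,w_2, \tag{11}$$
$$w_0+\sum_{i\ge1}\varepsilon_i\sqrt{c_i^l}\,w_i\qquad(\varepsilon\in\mathcal E;\ \text{one group for each }l). \tag{12}$$
There are $n=3r+O(m^3)$ rows. Repeating one four-row group at most twice gives any residue of $n$ modulo three.

Let $D=|b|^2$ and $s=\mathbf 1$. This $s$ corresponds to $a=w_0=1$ with all other variables zero. The matrix $A$ is given by (6).

Write $\alpha=|a|^2$, $\beta=a\cdot b$ and $\gamma=|b|^2$. Since $\sum_ju_j=0$, the rows (10) are unit vectors exactly when
$$\alpha+4\beta+3\gamma=1,\qquad u_j\cdot a=u_j\cdot b=0,\qquad|u_j|^2=1-\alpha. \tag{13}$$
Given (13), the groups (11) and (12) have mean squared norm one exactly when
$$|w_i|^2=L_i(\beta,\gamma,g)\quad\text{for all }i\ge0\text{ and some }g. \tag{14}$$
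The remaining flatness conditions say that the $w_i$ are mutually orthogonal and that $w_1,w_2\perp a,b$.

### 5.2 The local minimizers

If $a=xb$ with $0<x<1$, then
$$D=\gamma=\frac1{(x+1)(x+3)},$$
which decreases in $x$. Fix $0\le j<2^m$, take $jh<x<(j+1)h$, and set $g_i=\gamma\tau^i(x)$. Exactly one of $L_{2i+1},L_{2i+2}$ vanishes for each $i$, and the choice depends only on $j$. Call these $m$ functions and $L_0$ *active*. The other $m+2$ functions are positive.

The $m$ active equations other than $L_0=0$ express $g$ linearly in $(\beta,\gamma)$. Under them, the interpolation identity gives
$$L_0=(a-x_j^-b)\cdot(a-x_j^+b),\qquad x_j^-=(j+\tfrac14)h,\quad x_j^+=(j+\tfrac34)h. \tag{15}$$
Let $W_j$ be the flat configuration with $x=x_j^-$. Its present variables are the frame and the inactive $w_i$. Throughout, $w_1,\dots,w_{2m+2}$ are assigned fixed orthonormal directions orthogonal to $P$.

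**Lemma 8.** *For small $\delta$, $W_j$ perturbs to a nonoptimal critical point, called trap $j$. Lemma 6 applies at $W_j$ whether $P$ is a line or a plane, and gives the same point. The lowest eigenvectors of its dual matrix lie in $\mathcal K$. For fixed frame directions spanning $b^\perp$, trap $j$ is a local minimizer of (2) when $\delta$ is small.*

*Proof.* Put $\ell=a-x_j^-b$. By (15), $|\ell|^2$ and the active functions are affine coordinates on $\mathbb R^{m+2}$, centered at $W_j$. There is therefore a unique identity
$$\gamma-D(W_j)=-\kappa|\ell|^2+\sum_{i\text{ active}}\mu_iL_i. \tag{16}$$
Evaluation at $x=x_j^+$ gives $\kappa>0$. Decreasing $x$ slightly from $x_j^-$ increases $\gamma$ and $L_0$ to first order, and $|\ell|^2$ only to second order. Hence $\mu_0>0$.

Let $\mu_{(i)}$ be the coefficient of the active member of $\{L_{2i+1},L_{2i+2}\}$. Comparing the coefficients of $g_i$ gives
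$$\mu_{(i)}=4^{-i}\mu_0\pm2\mu_{(i+1)},\qquad\mu_{(m+1)}=0.$$
Downward induction gives $0<\mu_{(i)}<2\cdot4^{-i}\mu_0$.

Near $W_j$ the present amplitudes are nonzero and can be eliminated. The set $\mathcal F$ is then defined by $\alpha+4\beta+3\gamma=1$ and $|w_0|^2=L_0$. Varying $x$ and scaling $(a,b)$ shows that these equations have independent gradients. Local coordinates on $\mathcal F$ are $w_0$ and, if $P$ is a plane, the component of $\ell$ orthogonal to $b$. The component of $\ell$ along $b$ is of second order. By (16),
$$D-D(W_j)=-\kappa|\ell|^2+\mu_0|w_0|^2.$$
So $W_j$ is a nondegenerate minimum for a line and a nondegenerate saddle for a plane. Lemma 6 applies in both cases, and the two perturbed points coincide by uniqueness. Their cost is positive, so they are not optimal.

The form $Q$ splits along sectors and annihilates $W_j$. It has no term coupling $w_0$ to $a$ or $b$, because no row contains both. Flat points fill an open subset of $\mathbb R^{m+2}$, so (8) and (16) give
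$$Q=-\kappa\ell^2+\sum_{i\text{ active}}\mu_iw_i^2.$$
Thus $\ker Q=N_0$, and the only sector with a negative direction is $\mathcal K$.

For local minimality, let $J$ average over each group of (11) and (12) and leave the rows (10) unchanged. The space $J(N_\delta\circ N_\delta)$ is spanned by:

- the square of the axial vector;
- $r-1$ products of the axial vector with frame vectors;
- the squared frame amplitudes on each of the $r$ triples in (10);
- the squared amplitude vectors of the $m+2$ inactive $w_i$.

These vectors are independent at $\delta=0$. Indeed, on a triple the coefficient pairs $(x,1)$, $(x,-1)$ and $(x+\frac32,\frac12)$ are pairwise nonproportional, which separates the first three types. A dependence among the last type is a direction in the image of $L$ along which $\beta$, $\gamma$ and the active functions are constant. Such a direction is zero.

If local minimality fails along a sequence $\delta\to0$, Lemma 7 gives a $\dot\Gamma$ solving the homogeneous versions of (13) and (14). Put $e=\ell(\dot W)$. By (9) and (13), $e$ is orthogonal to the frame.

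By (9), the variations of $|\ell|^2$ and of the active $|w_i|^2$ vanish. As these are coordinates, the variations of $\beta$ and $\gamma$ vanish too. Hence $e\cdot b=\dot\Gamma(\ell,b)=0$. The frame and $b$ span $\mathbb R^p$, so $e=0$. Now $Q(\dot W)\le0$ forces the columns of $\dot W$ into $N_0$, a contradiction. ∎

### 5.3 The run

**Theorem 9.** *There is a constant $c$ with the following property. For every sufficiently large $n$, there are a matrix $A\succeq0$ with kernel $\mathbb R\mathbf 1$ and a continuous run starting at $p_0=2\lceil\log_2n\rceil+3$, such that $Y_p$ is a nonoptimal local minimizer for all*
$$p_0\le p\le n/3-c\log^3n.$$

*Proof.* Take $m=\lceil\log_2n\rceil$, so that $r=n/3-O(\log^3n)$ and $2^m\ge r$.

*Enlarging the frame.* Suppose that the frame directions $d_1,\dots,d_r$ span at most $r-2$ dimensions. Let $y$ be a unit vector orthogonal to them and to $a,b$. The vectors $e_i-e_k\in\mathbb R^r$ with $d_i\ne d_k$ span $\mathbf 1^\perp$. One of them therefore lies outside the column space of the matrix with rows $d_1,\dots,d_r$.

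For this pair, keep $d_i+d_k$ fixed and rotate $d_i-d_k$ slightly towards $y$. This preserves unit lengths, the zero sum, flatness and the cost. It adds $y$ to the span of the frame.

Starting from a regular polygon, this move produces a frame spanning $b^\perp$ in $\mathbb R^{p_0}$. Let $Y_{p_0}$ be trap 0 with that frame. It remains to join trap $j$ at a rank $p<r$ to trap $j+1$ at rank $p+1$. Let $P$ be spanned by $b$ and the new coordinate direction.

*A flat path.* Fix $x'\in(x_j^+,(j+1)h)$. Choose a neighborhood $\mathcal O=\{|\nu|\le\rho,\ |\theta|\le\rho\}$ of $W_j$ as in Lemma 6. Take it so small that, on its flat part, the inactive $L_i$ are positive and $\gamma$ exceeds its value at $x'$. From a flat point with $|\theta|=\rho$, proceed as follows.

1. Move $(\beta,\gamma)$ along the segment to its value at $x'$. Choose $a,b,w_0\in P$ continuously, with all three collinear at the end. The $L_i$ stay nonnegative because they are affine, and $D$ decreases strictly. The path contains no critical point of $D|_{\mathcal F}$: the initial point is not one, and afterwards $w_0\ne0$. Using $D$ as a local coordinate, we can therefore make the path piecewise smooth with $dD/dt<0$ on each closed piece.
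2. Enlarge the frame by the direction of $P$ orthogonal to $b$.
3. Keep $a,b,w_0$ collinear and $g_i=\gamma\tau^i(x)$, and increase $x$ to a value just below $x_{j+1}^-$. By (15), $L_0>0$ throughout. So $(a,b,w_0)$ is piecewise smooth in $x$, and $dD/dx<0$.

On flat points, $f$ equals $\delta D$ plus $\delta^2$ times a fixed polynomial in $(a,b,w_0)$. The cost is thus nonincreasing along this path for small $\delta$.

For a line $P$, the point $W_{j+1}$ is a strict minimum of $D|_{\mathcal F}$. Stop the third move close enough to it. By (7), the cost there is below the cost on the boundary of the neighborhood of $W_{j+1}$ given by Lemma 6. Gradient flow on the collinear standard manifold then converges to trap $j+1$.

*Reaching the flat path.* By Lemma 8, the curve $\mathcal R([Y_p\,|\,tv])$ lies in the planar standard manifold. Its cost decreases for small $t>0$. Follow it briefly, and then follow the gradient flow.

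The only critical point in $\mathcal O$ has higher cost, so the flow leaves $\mathcal O$. By (7), it leaves at a point with $|\theta|=\rho$ and $\nu=O(\sqrt\delta)$.

Each flat path above can be modified to start at any sufficiently close point, by letting the initial offset in $(\nu,\theta)$ decay linearly over a short fixed time. During that time $|\nu|^2$ does not increase, and $dD_\delta/dt$ stays negative. Finitely many such paths serve the whole sphere $|\theta|=\rho$, so one bound on $\delta$ suffices.

There are finitely many stages, and their directions are independent of $\delta$ up to an orthogonal transformation. For small $\delta$, Lemma 8 therefore makes all the points $Y_{p_0},\dots,Y_r$ nonoptimal local minimizers. ∎

## 6 Gradient and trust-region schemes: a run up to rank $n/8$

The preceding run turns the frame at constant cost, which a gradient method has no reason to do. In the second instance, the solver enlarges the span of the transverse vectors whenever it leaves a saddle point.

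### 6.1 The inner scheme

A *Krylov scheme with radius $\Delta$* iterates $Y\leftarrow\mathcal R(Y+Z)$ on $\mathcal M_p$ without increasing the cost. Each step has norm at most $\Delta$ and lies in the span of the vectors $(\mathrm{Hess}f)^i\,\mathrm{grad}f$, $i\ge0$. The scheme passes to a limit point of its iterates, which we require to be critical. Gradient descent with Armijo steps and the truncated conjugate gradient trust-region method [1] are examples, when their steps are capped at $\Delta$.

If the Hessian at the limit point is positive semidefinite, the scheme returns that point. Otherwise it draws a uniformly random unit vector in the lowest eigenspace of the Hessian, takes a strictly decreasing step of norm at most $\Delta$ along it, and resumes. After a rank increment, it first takes such a step along $[0\,|\,v]$, as in [8].

### 6.2 The instance

Let $q\ge4$ be even, $\omega=\pi/(2q+2)$ and $\psi=\omega/4$. The axial variables are $a,b$. The transverse variables are $u_1,\dots,u_q$ and $z$, with no constraint on their sum. Put
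$$f_k=\frac{a\cos k\omega+b\sin k\omega}{\cos\psi},\qquad c^{-2}=2-\frac{1-\cos\omega}{\cos^2\psi}.$$
The form $f_k^2+f_{k+1}^2$ has eigenvalues $(1\pm\cos\omega)/\cos^2\psi$. Hence
$$(1-2c^2)(a^2+b^2)+c^2(f_k^2+f_{k+1}^2)=g_k^2,$$
where $g_k$ is a nonzero multiple of $a\cos(k+\frac12)\omega+b\sin(k+\frac12)\omega$.

The $n=8q$ rows are
$$f_k\pm u_k\pm z\quad(1\le k\le q),\qquad g_k\pm cu_k\pm cu_{k+1}\pm z\quad(k\text{ odd}).$$
For odd $k$, call $u_k$ and $u_{k+1}$ *partners*. Since $2c^2\ne1$, flatness is equivalent to orthogonality of partners together with
$$|a|^2+|b|^2+|z|^2=1,\quad|f_k|^2+|u_k|^2+|z|^2=1,\quad u_k\perp a,b,\quad z\perp a,b,u_k. \tag{17}$$
Let $s$ be the sign pattern of $z$, and let $D=|a|^2+\eta|b|^2$ with a small $\eta>0$. The matrix $A$ is again given by (6).

The variable $z$ is absent from all standard manifolds below. Collinear flat configurations then have $(a,b)=(x\cos\phi,\,x\sin\phi)$ for a unit vector $x$. The angle $\phi$ must avoid the intervals $(k\omega-\psi,k\omega+\psi)$ modulo $\pi$, and $D$ decreases in $\phi$ on $(0,\pi/2)$.

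At $\phi=k\omega\pm\psi$, the vector $u_k$ vanishes and the other $u_j$ do not. These are isolated regular points of $\mathcal F$ when $P$ is a line and $u_k$ is absent. Lemma 6 perturbs them to nonoptimal critical points. We call these *trap $k$*, at $k\omega-\psi$, and *exit $k$*, at $k\omega+\psi$. Let $d_j$ denote the direction of $u_j$.

**Lemma 10.** *Fix a sufficiently small $\eta$, and let $k\le q-2$. The following hold for small $\delta$.*

1. *At trap $k$, the lowest eigenvectors of $S_Y$ lie in $\mathcal K$.*
2. *At exit $k$, the lowest eigenvalue of $S_Y$ is negative and simple. Its eigenvector lies in $\mathcal K_{u_k}$ and is nonzero on both groups containing $u_k$.*
3. *Trap $k$ is a local minimizer if the $d_j$, $j\ne k$, span $x^\perp$. The bound on $\delta$ is uniform over compact sets of such directions.*

*Proof.* At either point, put $\ell=a\sin\phi-b\cos\phi$, and let $D_*$ be the unperturbed value of $D$. Since $Q$ splits along sectors and annihilates $W$,
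$$Q=-\kappa\ell^2+\mu u_k^2-D_*z^2.$$
The last coefficient comes from (8) at the solution $|z|=1$. Applying (8) at the other end of the $k$th interval gives $\kappa>0$ at the trap and $\kappa<0$ at the exit. At the trap, decreasing $\phi$ slightly gives $\mu>0$.

The eigenvalue of $Q$ in $\mathcal K_z$ is $-D_*/n$. Let $\sigma$ be its lowest eigenvalue in $\mathcal K\oplus\mathcal K_{u_k}$. Consider the collinear flat point with $\phi=\pi/2$. Its squared norm is $n$, of which an amount $n_0>0$, independent of $\eta$, lies in $\mathcal K_{u_q}$. By (8),
$$\sigma\le\frac{\eta-D_*}{n-n_0}<-\frac{D_*}n$$
as soon as $\eta<n_0D_*/n$. This holds for small $\eta$, because $D_*\ge\cos^2(q\omega+\psi)>0$. The signs of $\kappa$ and $\mu$ now give claims 1 and 2. In claim 2, the eigenvector converges to a multiple of the column of $M$ belonging to $u_k$.

For claim 3, take $J=I$ in Lemma 7. The space $N_\delta\circ N_\delta$ is spanned by the square of the axial vector, the squares of the present transverse vectors, their products with the axial vector, and the products of present partners.

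These vectors are independent at $\delta=0$. The products are nonzero and have mutually orthogonal, zero-mean sign patterns. Among the squares, only the axial one is nonzero on the $k$th four-row group, and each other square is then detected on its own four-row group.

If claim 3 fails, compactness and Lemma 7 give a $\dot\Gamma$ solving the homogeneous version of (17). By (9), $z(\dot W)$ is orthogonal to $a,b$ and all $u_j$, so it vanishes. Similarly, $e=\ell(\dot W)$ is orthogonal to all $u_j$.

By (9) and (17), $\dot\Gamma$ annihilates $\ell^2$, $f_k^2$ and $a^2+b^2$. These span the quadratic forms in $(a,b)$, so $e\perp a,b$. Thus $e=0$. Then $Q(\dot W)\le0$ gives $u_k(\dot W)=0$, and all columns of $\dot W$ lie in $N_0$. This is a contradiction. ∎

### 6.3 The run

**Theorem 11.** *Let $n\ge32$ be a multiple of 16, and let $0<\epsilon<1$. There are a radius $\Delta>0$ depending only on $n$, a matrix $A\succeq0$ whose kernel is spanned by a sign vector, and an initial point in $\mathcal M_3$, with the following property. For every Krylov scheme with radius $\Delta$, with probability at least $1-\epsilon$, the staircase returns a nonoptimal local minimizer at each rank $p=3,\dots,n/8$.*

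*Proof.* Take $q=n/8$. Start at trap 1 with $x=e_1$, with $d_j=e_2$ for odd $j$ and $d_j=e_3$ for even $j$. We show by induction that the point returned at rank $k+2$ is trap $k$, for $k\le q-2$. We also maintain two properties:

- $e_2,e_3,d_1,\dots,d_{k-1}$ form a basis of $x^\perp$;
- the $d_j$ with $j>k$ keep their initial values, up to sign.

In particular, $d_{q-1}$ and $d_q$ supply $e_2$ and $e_3$, so the spanning condition of Lemma 10 holds. Let $k<q-2$.

*From trap $k$ to exit $k$.* Let $P$ be spanned by $x$ and the new coordinate direction. By Lemmas 5 and 10, the escape step and the Krylov steps that follow it remain in the standard manifold for $P$ with $u_k$ absent.

On its flat set, the vectors $a\cos k\omega+b\sin k\omega$ and $b\cos k\omega-a\sin k\omega$ have lengths $\cos\psi$ and $\sin\psi$, and are otherwise free in $P$. The Gram matrix of $(a,b)$ lies on the segment between its values at $k\omega\pm\psi$. The other $u_j$ therefore never vanish, and every flat point is regular.

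The function $D$ is a nonconstant affine function of the cosine of the angle between the two vectors. Its only critical points are the two collinear positions, and both are nondegenerate. By Lemma 6 and compactness, the critical points of $f$ with cost $O(\delta)$ are copies of trap $k$ and exit $k$. The cost has decreased strictly, so the scheme arrives at exit $k$.

Let $x'\in P$ be its axial direction, and let $y\in P$ be a unit vector orthogonal to $x'$.

*Leaving exit $k$.* Let $v$ be the eigenvector of Lemma 10(2). The matrix $vd^T$ is tangent exactly when $d$ is orthogonal to $x'$ and to the direction of the partner of $u_k$. The vector $d=y$ qualifies. These matrices thus form the lowest eigenspace of the Hessian, and its eigenvalue is negative.

The scheme therefore gives $u_k$ a direction $d_k$ that is uniform on the unit sphere of a subspace containing $y$. There is a number $\zeta>0$, depending only on $q$ and $\epsilon$, such that $|d_k\cdot y|\ge\zeta$ with conditional probability at least $1-\epsilon/q$. In that event $e_2,e_3,d_1,\dots,d_k$ form a basis of $x'^\perp$.

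*From exit $k$ to trap $k+1$.* The iterates now remain in the standard manifold with $P=\mathbb Rx'$ and all $u_j$ present. Its flat set is the compact regular curve
$$u_j^2=1-f_j(\phi)^2,\qquad1\le j\le q.$$
Choose $\Delta$ smaller than one third of the least distance between its components. This distance depends only on $q$.

All iterates have cost $O(\delta)$, so they lie arbitrarily close to the curve when $\delta$ is small. A retracted step moves by at most $\Delta$. The iterates therefore stay near a single component, which lies over the interval $[k\omega+\psi,(k+1)\omega-\psi]$.

On this component, the critical points of $D$ lie over the two endpoints and are nondegenerate. By Lemma 6, the scheme arrives at a copy of exit $k$ or of trap $k+1$. Strict decrease excludes the former.

With probability at least $1-\epsilon$, all the inequalities $|d_k\cdot y|\ge\zeta$ hold. The bases then have volume at least $\zeta^q$, so the directions lie in compact sets independent of $\delta$. For small $\delta$, Lemma 10(3) makes every trap encountered a local minimizer, and the scheme returns it. Trap $q-2$ is returned at rank $q=n/8$. ∎

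## 7 Conclusion

For the max-cut relaxation with signed weights, the largest rank reached by a continuous run started at rank $O(\log n)$ lies between $n/3-O(\log^3n)$ and $17n/35+2$. Strict decrease between ranks thus improves the bound $n/2$, but by a constant factor only, even when the solution is unique and has rank one. Linear rank also occurs for short-step gradient and trust-region schemes with randomized saddle escape, from a prescribed initial point and in exact arithmetic. The exact constant between $1/3$ and $17/35$ remains open.
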